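\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Avg}{Avg}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}

\title{An Augmented Lagrangian Method with Optimal High-Probability Complexity for Every Budget of Full Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

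\begin{abstract}
We determine, up to constant factors, how many stochastic oracle evaluations are needed to find an $\epsilon$-approximate stationary solution of a nonconvex problem with stochastic objective and constraints, when the failure probability is $\delta$ and at most $K$ full (exact) evaluations are allowed. Under bounded variance and a standard regularity condition, the answer for $K$ up to a small multiple of $\epsilon^{-2}$ is $\epsilon^{-4}+\epsilon^{-2}\log(1/\delta)\log^2(2\epsilon^{-2}/(K+1))$. We also give the answer under mean-squared smoothness and for heavy-tailed noise. In particular, $\cO(\log(1/\delta))$ full evaluations and $\cO(\epsilon^{-4})$ stochastic evaluations suffice, whereas the recent bound of Liu and O'Neill needs more full evaluations and $\tilde\cO(\delta^{-2}\epsilon^{-7})$ stochastic ones. The upper bounds are attained by a linearized Augmented Lagrangian method followed by a sequential selection rule. The lower bounds hold for all randomized algorithms.
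\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^n} f(x)+g(x)\quad\text{s.t.}\quad c(x)=0,
\end{equation}
in which $f:\R^n\to\R$ and $c:\R^n\to\R^m$ are smooth, possibly nonconvex, and given as expectations. The function $g:\R^n\to\R\cup\{\infty\}$ is proper, closed, convex and known. Constraints defined by data occur in Neyman--Pearson classification, fair learning and physics-informed learning.

Augmented Lagrangian methods approach \eqref{eq:prob} through the function $\cL(x,y)+\frac\beta2\|c(x)\|^2$, where $\cL(x,y)=f(x)+y^Tc(x)$. The goal is an \emph{$\epsilon$-approximate stationary solution}, that is, a pair $(x,y)$ with
\begin{equation}\label{eq:kkt}
\dist(-\nabla_x\cL(x,y),\partial g(x))+\|c(x)\|\le\epsilon .
\end{equation}

Liu and O'Neill \cite{LO} study this task with two resources: cheap stochastic evaluations and a few expensive full evaluations. Their Theorem 5.13 reaches \eqref{eq:kkt} with probability $1-\delta$ using $\tilde\cO(\delta^{-2}\epsilon^{-7})$ stochastic and $\cO(\log(\epsilon^{-1})\log(\delta^{-1}\epsilon^{-1}))$ full evaluations. Under mean-squared smoothness their first count becomes $\tilde\cO(\delta^{-3/2}\epsilon^{-5})$. This model raises two questions that bounds in expectation do not address. How many samples does confidence cost, and how many samples is a full evaluation worth?

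\textbf{Contributions}: We answer both questions up to constant factors. Let $N^\star(\epsilon,\delta,K)$ be the optimal worst-case number of stochastic evaluations when at most $K$ full evaluations are allowed. For noise of bounded variance and $K$ up to a small multiple of $\epsilon^{-2}$, Theorem \ref{thm:main} shows that $N^\star$ has order
\[
\begin{array}{ll}
\displaystyle \frac1{\epsilon^4}+\frac{\log(1/\delta)}{\epsilon^2}\log^2\frac{2}{(K+1)\epsilon^2}&\text{without mean-squared smoothness},\\[10pt]
\displaystyle \frac1{\epsilon^3}+\frac{\log(1/\delta)}{\epsilon^2}\log^2\frac{2}{(K+1)\epsilon}&\text{with it, if }K+1\le1/\epsilon,\\[10pt]
\displaystyle \frac1{K\epsilon^4}+\frac{\log(1/\delta)}{K^2\epsilon^4}&\text{with it, if }K+1>1/\epsilon .
\end{array}
\]
Thus confidence is free until $\delta$ is exponentially small, and full evaluations reduce the first term only in the third regime. The squared logarithm is unavoidable; it is the price of having to name one solution. The theorem also covers noise with only a $p$th moment, $1<p\le2$. To our knowledge the dependence on $\delta$ and $K$ is new even when $c\equiv0$.

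Two consequences are recorded separately. Corollary \ref{cor:LO} removes $\delta$ from the sample bound of \cite{LO} and lowers its exponent from $7$ to $4$, under their oracle assumptions and with fewer full evaluations. Corollary \ref{cor:finite} gives the unconstrained rate $\sqrt S\epsilon^{-2}$ when the objective and the constraints are averages of $S$ terms.

All bounds count oracle calls. Our method differs from that of \cite{LO}: it uses the regularity constant as an input, and each step exactly solves a strongly convex subproblem, which requires no oracle calls.

\section{Related Work}
With exact information, Sahin et al.\ \cite{Sahin} analyzed an inexact Augmented Lagrangian method under the regularity condition adopted in \cite{LO}. Linearizing the constraints inside a penalty leads to $\cO(\epsilon^{-2})$ evaluations; see Cartis et al.\ \cite{CGT} and, for regularized problems, Zuo et al.\ \cite{Zuo}. Our step is of this kind.

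For a stochastic objective and deterministic constraints, Lu et al.\ \cite{LMX} proved bounds of $\tilde\cO(\epsilon^{-4})$ and, under mean-squared smoothness, $\tilde\cO(\epsilon^{-3})$. For stochastic constraints with mean-squared smoothness, Li et al.\ \cite{Li} and Alacaoglu and Wright \cite{AW} obtained $\tilde\cO(\epsilon^{-5})$. Cui et al.\ \cite{Cui} reached $\cO(\epsilon^{-3})$ by also assuming Lipschitz Hessians and Jacobians of uniformly full rank. Curtis et al.\ \cite{CGR} obtained $\tilde\cO(\epsilon^{-6})$ when only the sampled constraint values are mean-square Lipschitz. These works bound stationarity in expectation. Table \ref{tab} compares the closest results.

Without constraints, Arjevani et al.\ \cite{Arj} proved the lower bounds $\epsilon^{-4}$ and $\epsilon^{-3}$, building on Carmon et al.\ \cite{Carmon}, and Zhang et al.\ \cite{Heavy} treated heavy tails. Our hard functions are a variant of theirs. High-probability bounds for clipped methods, such as \cite{CM,LZZ}, control an average over the trajectory. Ghadimi and Lan \cite{GL} extract a single point by repetition and validation, which multiplies the leading term by $\log(1/\delta)$. Mahdavi et al.\ \cite{Mixed} mixed full and stochastic gradients in convex optimization. For finite sums inside a nonsmooth convex function, Zhang and Xiao \cite{ZX} proved $\cO(S+S^{4/5}\epsilon^{-2})$ for a related stationarity measure.

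We borrow the recursive derivative estimator of \cite{SARAH,SPIDER} and the linear correction of function values used in compositional optimization \cite{Rus}. The closest precedent for the squared logarithm is in infinite-armed bandits. Our selection rule adapts the moving thresholds of Grossman and Moshkovitz \cite{GM} and Gong and Sellke \cite{GS}, and our lower bound adapts the slowly drifting observations of \cite{GS}.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}llllr@{}}
\toprule
\textbf{Method}&\textbf{MSS}&\textbf{Guarantee}&\textbf{Full evaluations}&\textbf{Stochastic evaluations}\\
\midrule
Li et al.\ \cite{Li}&yes&expectation&$0$&$\cO(\epsilon^{-5})$\\
Cui et al.\ \cite{Cui}&yes&expectation&$0$&$\cO(\epsilon^{-3})$\\
Liu--O'Neill \cite{LO}&no&$1-\delta$&$\cO(\log\frac1\epsilon\log\frac1{\delta\epsilon})$&$\tilde\cO(\delta^{-2}\epsilon^{-7})$\\
&yes&$1-\delta$&$\cO(\log\frac1\epsilon\log\frac1{\delta\epsilon})$&$\tilde\cO(\delta^{-3/2}\epsilon^{-5})$\\
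\midrule
Corollary \ref{cor:LO}&no&$1-\delta$&$\cO(\log\frac1\delta)$&$\cO(\epsilon^{-4})$\\
&yes&$1-\delta$&$\cO(\log\frac1\delta)$&$\cO(\epsilon^{-3})$\\
Theorem \ref{thm:main}&either&$1-\delta$&$K\ge0$&optimal in $\epsilon,\delta,K$\\
\bottomrule
\end{tabular}
\caption{Results with stochastic constraints. MSS stands for mean-squared smoothness. The remaining hypotheses differ as described in the text.}
\label{tab}
\end{table}

\section{Preliminaries}
\subsection{Notation}
Vectors carry the Euclidean norm and matrices the Frobenius norm. The Jacobian of $c$ is $J$, and $D(x)$ is the matrix obtained by placing the row $\nabla f(x)^T$ on top of $J(x)$. Hence $\nabla_x\cL(x,y)=D(x)^T(1,y)$. We write $\clip_\tau$ for the projection onto the ball of radius $\tau$ about $0$, and $t_+=\max\{t,0\}$.

We fix $M\ge1$, $\nu\in(0,1]$ and $p\in(1,2]$, and put $\kappa=p/(p-1)\ge2$. Constants hidden in $\cO$, $\Omega$ and $\Theta$ depend only on $M$, $\nu$ and $p$. Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,1/8]$.

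\subsection{Assumptions}
\begin{assumption}[Smoothness and Boundedness]\label{a:smooth}
The functions $f$ and $c$ are continuously differentiable. For $x,x'\in\dom g$ we have $\|D(x)\|\le M$ and $\|D(x)-D(x')\|\le M\|x-x'\|$. The starting point satisfies $\|c(x_1)\|\le M$ and $f(x_1)+g(x_1)-\inf(f+g)\le M$.
\end{assumption}

\begin{assumption}[Regularity]\label{a:reg}
For $x\in\dom g$ and $\beta\ge M$,
\[
\nu\|c(x)\|\le\dist\big(-J(x)^Tc(x),\partial g(x)/\beta\big)+M/\beta .
\]
\end{assumption}
This is the inequality of \cite{Sahin,LO}, relaxed by the term $M/\beta$. Those papers impose it at their own iterates. Our proof likewise uses it only at iterates of Algorithm \ref{alg:main}; we state it on $\dom g$ so that the problem class does not depend on the algorithm.

\begin{assumption}[Oracles]\label{a:oracle}
A \emph{stochastic evaluation} at $x\in\dom g$ returns $(D(x,\xi),c(x,\xi))$. The sample $\xi$ is not itself observed, and is either a new independent draw or one used before. A \emph{full evaluation} at $x\in\dom g$ returns $(f(x),D(x),c(x))$.
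\end{assumption}

\begin{assumption}[Unbiasedness and Bounded Moments]\label{a:mom}
For $x\in\dom g$, the estimates $D(x,\xi)$ and $c(x,\xi)$ are unbiased, and
\[
\EE\|D(x,\xi)-D(x)\|^p\le M^p,\qquad \EE\|c(x,\xi)-c(x)\|^p\le M^p .
\]
\end{assumption}
For $p=2$ this is bounded variance. In place of the second inequality, \cite{LO} bounds the variance of $J(x,\xi_1)^Tc(x,\xi_2)$. Corollary \ref{cor:LO}(i) needs neither of these two conditions. The last assumption is optional.

\begin{assumption}[Mean Smoothness]\label{a:mss}
For $x,x'\in\dom g$, $\ \EE\|D(x,\xi)-D(x',\xi)\|^p\le M^p\|x-x'\|^p$.
\end{assumption}

Consider the class of instances, of all dimensions, satisfying Assumptions \ref{a:smooth}--\ref{a:mom}, or the subclass also satisfying Assumption \ref{a:mss}. For either class, $N^\star(\epsilon,\delta,K)$ is the least $N$ for which some randomized algorithm, on every instance, makes at most $N$ stochastic and $K$ full evaluations and achieves \eqref{eq:kkt} with probability at least $1-\delta$. Counts that hold only on the event of success give the same notion, since a run can be stopped when it exceeds them.

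\section{Algorithm}
The method first generates a list of candidates, most of which are accurate. It then selects one.

\subsection{Main Algorithm}
Put
\[
\ell=\ln(5/\delta),\qquad \rho=128M^2/\nu,\qquad \mu=1512\rho M .
\]
Let $a$ be the largest power of $1/2$ with $a\le\epsilon/(30000\rho M)$. The method takes $T=a^{-2}$ steps of length at most $a$. Given powers of two $1\le q\le q_c\le1/a$, the steps are grouped into $E=T/q$ \emph{blocks} of $q$ steps, and into $E_c=T/q_c\ge1/a$ \emph{outer iterations} of $q_c$ steps.

The penalty parameter is $\beta=\rho E_c$. For $\|\bar y\|\le\rho$ define
\[
P_{\bar y}(w)=\max_{\|y\|\le\rho}\Big\{y^Tw-\frac1{2\beta}\|y-\bar y\|^2\Big\}.
\]
This convex function equals the usual term $\bar y^Tw+\frac\beta2\|w\|^2$ when $\|\bar y+\beta w\|\le\rho$. Its gradient is the safeguarded full dual step $\clip_\rho(\bar y+\beta w)$, and
\begin{equation}\label{eq:P}
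\rho\|w\|-2\rho/E_c\le P_{\bar y}(w)\le\rho\|w\| .
\end{equation}

\begin{algorithm}[h]
\caption{Linearized Augmented Lagrangian Algorithm}\label{alg:main}
\begin{algorithmic}[1]
\State Set $w=0$ and $y_0=0$.
\For{$t=1,\dots,T$}
\State If $t$ begins an outer iteration, set $\bar y=y_{t-1}$ and reset the estimate $w$ of $c(x_t)$.
\State If $t$ begins a block, reset the estimate $D_t$ of $D(x_t)$. Otherwise use \eqref{eq:U}.
\State With $v_t^T$ the first row of $D_t$ and $A_t$ the remaining rows, compute
\[
u_t=\argmin_u\Big\{v_t^T(u-x_t)+P_{\bar y}\big(w+A_t(u-x_t)\big)+g(u)+\tfrac\mu2\|u-x_t\|^2\Big\}.
\]
\State Set $y_t=\clip_\rho\big(\bar y+\beta(w+A_t(u_t-x_t))\big)$ and $s_t=-v_t-A_t^Ty_t-\mu(u_t-x_t)$.
\State Set $d_t=\clip_a(u_t-x_t)$, $\ x_{t+1}=x_t+d_t$ and $w\leftarrow w+A_td_t$.
\EndFor
\State From each block, return a \emph{candidate} $(u_t,y_t,s_t)$ with the smallest $\|u_t-x_t\|$.
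\end{algorithmic}
\end{algorithm}

All iterates lie in $\dom g$, and optimality of $u_t$ gives $s_t\in\partial g(u_t)$.

To define the estimates, let $\Avg(Z;\sigma,\theta,b)$ be the mean of $\lceil b\rceil$ independent copies of $\clip_\tau(Z)$, where $\tau=2\sigma\theta^{1-\kappa}$. An \emph{exact reset} takes $D_t$ and $w$ from one full evaluation. The \emph{sampled resets} are
\begin{align}
D_t&=\Avg\big(D(x_t,\xi);\,M,\,a,\,(1+\ell/E)a^{-\kappa}\big),\label{eq:R1}\\
w&\leftarrow w+\Avg\big(c(x_t,\xi)-w;\,M,\,a,\,(1+\ell/E_c)a^{-\kappa}\big).\label{eq:R2}
\end{align}
Inside a block we use
\begin{equation}\label{eq:U}
D_t=D_{t-1}+\Avg\big(D(x_t,\xi)-D(x_{t-1},\xi);\,2Ma,\,1/q,\,(1+\ell/E)q^{\kappa-1}\big).
\end{equation}
The algorithm runs in one of three modes:
\begin{itemize}
\item[(a)] sampled resets with $q=1$ and $q_c=1/a$;
\item[(b)] sampled resets with $q=q_c=1/a$;
\item[(c)] exact resets with $q=q_c\le1/a$.
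\end{itemize}
Assumption \ref{a:mss} is needed only when $q>1$. Between resets, $w$ follows the linear model exactly. An error in a constraint value is therefore charged once per outer iteration, and not at every step.

\subsection{Selection of the Output}
The \emph{residual} of a candidate $(u,y,s)$ is $r=(\nabla_x\cL(u,y)+s,\ c(u))\in\R^{n+m}$. If $\|r\|\le\epsilon/2$, then $(u,y)$ satisfies \eqref{eq:kkt}. We call a candidate \emph{accurate} if $\|r\|\le\epsilon/10$. A full evaluation gives $r$. A stochastic evaluation gives an unbiased estimate $r(\xi)$ with $\EE\|r(\xi)-r\|^p\le(3\rho M)^p$.

Algorithm \ref{alg:select} tests each candidate with doubling sample sizes and slowly increasing thresholds. A late rejection is expensive, but it can occur only after an unlikely estimation error.

\begin{algorithm}[h]
\caption{Selection with at most $K$ Full Evaluations}\label{alg:select}
\begin{algorithmic}[1]
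\State If $E>\lceil8\ell\rceil$, replace the list by $\lceil8\ell\rceil$ independent uniform draws from it. Let $I$ be its length.
\State If $I\le K$, compute all residuals exactly and return a candidate with the smallest $\|r\|$.
\State Set $\sigma=3\rho M$, $\theta=\epsilon/(10\sigma)$, $W=2(I+\ell)$, $L=\lceil\log_2(2I/(K+1))\rceil$ and $\omega_j=2^jW/I$.
\For{each candidate in turn}
\For{$j=1,\dots,L$}
\State If $\|\Avg(r(\xi);\sigma,\theta,22L^2\theta^{-\kappa}\omega_j)\|>\frac\epsilon5+\frac{(2j-1)\epsilon}{10L}$, go to the next candidate.
\EndFor
\State If $K$ full evaluations have been used, return this candidate.
\State Otherwise compute $r$ exactly, and return this candidate if $\|r\|\le\epsilon/2$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
In Sections \ref{s:outer} and \ref{s:stoch}, Assumptions \ref{a:smooth}--\ref{a:mom} are in force unless stated otherwise, together with Assumption \ref{a:mss} when $q>1$.

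\subsection{Outer-loop Result}\label{s:outer}
We first show that the estimates need only be good on average. Let $e_j$ be the largest value of $\|D_t-D(x_t)\|$ in block $j$. For outer iteration $k$, let $e_k^c$ be the error $\|w-c(x_t)\|$ just after its reset, and put
\[
\Xi_k=e_k^c+\sum_{t\text{ in outer iteration }k}\Delta_t,\qquad \Delta_t=a\|D_t-D(x_t)\|+\tfrac12Ma^2 .
\]
Assumption \ref{a:smooth} and $\|d_t\|\le a$ give
\begin{equation}\label{eq:taylor}
|f(x_{t+1})-f(x_t)-v_t^Td_t|\le\Delta_t,\qquad \|c(x_{t+1})-c(x_t)-A_td_t\|\le\Delta_t .
\end{equation}
Hence, from the reset to the end of outer iteration $k$, the vector $w$ is within $\Xi_k$ of the value of $c$ at the current iterate. The accuracy we require is
\begin{equation}\label{eq:event}
\frac1E\sum_{j=1}^Ee_j\le45Ma,\qquad \sum_{k=1}^{E_c}\Xi_k\le61M .
\end{equation}
Call step $t$ \emph{long} if $\|u_t-x_t\|>a$.

\begin{lemma}\label{lem:descent}
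If \eqref{eq:event} holds, then at most $T/12$ steps are long, and $\|c(x_t)\|\le126M$ for all $t\le T+1$.
\end{lemma}
\begin{proof}
Let $\phi_t$ be the objective in line 5 of Algorithm \ref{alg:main} without its last term. It is convex and $\mu(x_t-u_t)\in\partial\phi_t(u_t)$, so $\phi_t(u_t)\le\phi_t(x_t)-\mu\|u_t-x_t\|^2$. Since $x_{t+1}$ lies between $x_t$ and $u_t$, convexity gives $\phi_t(x_{t+1})\le\phi_t(x_t)-\mu\|d_t\|^2$. By \eqref{eq:taylor}, step $t$ therefore increases $f(x)+g(x)+P_{\bar y}(w)$ by at most $\Delta_t-\mu\|d_t\|^2$.

Let $\Phi=f+g+\rho\|c\|$. Suppose outer iteration $k$ starts at $x$ and reaches $x'$ after some of its steps. Summing over these steps and applying \eqref{eq:P} at both ends yields
\[
\Phi(x')+\mu\sum\|d_t\|^2\le\Phi(x)+2\rho\Xi_k+2\rho/E_c .
\]
Adding these inequalities over outer iterations gives, for every $t$,
\[
\rho\|c(x_t)\|+\mu\sum_{i<t}\|d_i\|^2\le M+\rho M+122\rho M+2\rho\le126\rho M .
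\]
A long step has $\|d_i\|^2=1/T$, and $\mu=12\cdot126\rho M$. Both claims follow.
\end{proof}

\begin{lemma}\label{lem:most}
If \eqref{eq:event} holds, then at least $3E/4$ candidates are accurate.
\end{lemma}
\begin{proof}
Discard the blocks consisting only of long steps, those with $e_j>540Ma$, and those inside an outer iteration with $\Xi_k>732M/E_c$. By Lemma \ref{lem:descent} and \eqref{eq:event}, each group has at most $E/12$ members.

The candidate of a remaining block has $u_t=x_{t+1}$ and $\|D_t-D(u_t)\|\le541Ma$. As $\|(1,y_t)\|\le2\rho$, the definition of $s_t$ gives
\begin{equation}\label{eq:stat}
\|\nabla_x\cL(u_t,y_t)+s_t\|\le1082\rho Ma+\mu a\le2600\rho Ma\le1 .
\end{equation}

For feasibility, write $c=c(u_t)$ and $J=J(u_t)$. Let $z=w+\bar y/\beta$, with $w$ taken after step $t$. Since $1/E_c\le a$, we have $\|z-c\|\le\eta:=733Ma\le M$, and so $\|z\|\le127M$. Moreover $y_t=\beta'z$ for $\beta'=\min\{\beta,\rho/\|z\|\}$. This number satisfies $\beta'\ge M$ and
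\[
1/\beta'\le(a+\|z\|)/\rho\le(\|c\|+2\eta)/\rho .
\]
By \eqref{eq:stat}, $\|J^Ty_t+s_t\|\le2M$. Assumption \ref{a:reg} with parameter $\beta'$ now gives
\[
\nu\|c\|\le\|J^Tc+s_t/\beta'\|+M/\beta'\le M\eta+3M/\beta'\le M\eta+\tfrac\nu2(\|c\|+2\eta).
\]
Thus $\|c\|\le4M\eta/\nu\le23\rho a$. With \eqref{eq:stat} we obtain $\|r\|\le2623\rho Ma\le\epsilon/10$.
\end{proof}

\subsection{Stochastic Complexity Results}\label{s:stoch}
We use the following consequence of \cite[Theorem 3.4]{Pinelis}. If a martingale $(X_k)$ in a Euclidean space starts at $0$, has increments of norm at most $b$, and has conditional second moments of increments summing to at most $V$, then
\begin{equation}\label{eq:bern}
\PP\big(\max_k\|X_k\|\ge t\big)\le2\exp\Big(-\frac{t^2}{2V+2bt/3}\Big).
\end{equation}

\begin{lemma}\label{lem:clip}
Let $Z_1,\dots,Z_l$ be adapted random vectors with conditional means $\bar Z_i$ and conditional central $p$th moments at most $\sigma^p$. Let $\theta\in(0,1]$ and $\tau=2\sigma\theta^{1-\kappa}$. Let $\tilde Z_i$ be the conditional mean of $\clip_\tau(Z_i)$, and put
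\[
Y=\frac1{l\sigma\theta}\max_{k\le l}\Big\|\sum_{i\le k}\big(\clip_\tau(Z_i)-\tilde Z_i\big)\Big\| .
\]
\begin{enumerate}
\item[(i)] If $\|\bar Z_i\|\le\tau/2$, then $\|\tilde Z_i-\bar Z_i\|\le\sigma\theta$. Otherwise $\|\tilde Z_i\|\ge\tau/2-\sigma$.
\item[(ii)] For $u>0$, $\ \PP(Y\ge u)\le2\exp\big(-l\theta^\kappa u^2/(8+8u/3)\big)$.
\item[(iii)] If $Y_1,\dots,Y_G$ come from $G$ successive such sequences, each with $l\theta^\kappa\ge1+\ell/G$, then $\sum_j(1+Y_j)\le15G$ with probability at least $1-e^{-\ell}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $\|\bar Z_i\|\le\tau/2$, then
\[
\|\clip_\tau(Z_i)-Z_i\|\le(\|Z_i-\bar Z_i\|-\tau/2)_+\le\|Z_i-\bar Z_i\|^p(\tau/2)^{1-p},
\]
and $\sigma^p(\tau/2)^{1-p}=\sigma\theta$. Otherwise use $\|\tilde Z_i-\clip_\tau(\bar Z_i)\|\le\sigma$, which holds because clipping is nonexpansive.

(ii) The increments have norm at most $2\tau=4\sigma\theta^{1-\kappa}$. Their conditional second moments are at most that of $\clip_\tau(Z_i)-\clip_\tau(\bar Z_i)$, hence at most $(2\tau)^{2-p}\sigma^p\le4\sigma^2\theta^{2-\kappa}$. Apply \eqref{eq:bern} with $t=ul\sigma\theta$.

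(iii) Put $\omega=1+\ell/G$. For $u\ge6$ the bound in (ii) is at most $2e^{-\omega u/4}$. Given the past, $\PP(Y_j\ge6+4t)\le e^{-\omega t}$ for $t\ge0$, and so $\EE\exp(\omega(Y_j-6)/8)\le2$. By Markov's inequality, with probability at least $1-e^{-\ell}$,
\[
\frac\omega8\sum_j(Y_j-6)\le G\ln2+\ell\le G\omega .\qedhere
\]
\end{proof}

Part (iii) takes the place of a union bound over the steps. It is the reason that $\ell$ enters the next bound additively.

\begin{lemma}\label{lem:errors}
In each mode, \eqref{eq:event} holds with probability at least $1-3e^{-\ell}$. Modes (a) and (b) use $\cO(a^{-\kappa}(E+\ell))$ stochastic evaluations and no full ones. Mode (c) uses $E$ full and $\cO(q^\kappa(E+\ell))$ stochastic evaluations, and no stochastic ones if $q=1$.
\end{lemma}
\begin{proof}
The counts follow from \eqref{eq:R1}--\eqref{eq:U}. Let $Y_j$, $Y_j'$ and $Y_k''$ be the variables of Lemma \ref{lem:clip} for, respectively, the reset \eqref{eq:R1} of block $j$, all updates \eqref{eq:U} of block $j$, and the reset \eqref{eq:R2} of outer iteration $k$. For $Y_j'$, pad the sequence with zeros to length $l=bq$, where $b$ is the batch size; its terms have means of norm at most $Ma$ and central $p$th moments at most $(2Ma)^p$. Variables that a mode does not use are set to $0$. With probability at least $1-3e^{-\ell}$, the conclusion of Lemma \ref{lem:clip}(iii) holds for all three families. We work on this event.

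By Lemma \ref{lem:clip}(i), $e_j\le Ma(1+Y_j)+2Ma(1+Y_j')$. This proves the first part of \eqref{eq:event} and gives $\sum_t\Delta_t\le46M$. In mode (c) all $e_k^c$ vanish and we are done.

In the other modes $E_c=1/a$, and it suffices to show $e_k^c\le Ma(1+Y_k'')$, since these bounds sum to at most $15M$. We use induction on $k$. Just before the reset, $\|c(x_t)-w\|$ is at most $M$ if $k=1$. For $k>1$ it is at most $\Xi_{k-1}\le61M$, by the induction hypothesis. As $61M\le M/a\le\tau/2$, Lemma \ref{lem:clip}(i) applies and gives the claim.
\end{proof}

\begin{lemma}\label{lem:select}(Complexity of Selection)
Suppose at least $3E/4$ candidates are accurate. Algorithm \ref{alg:select} makes at most $K$ full evaluations, and no stochastic ones if $E\le K$. With probability at least $1-2e^{-\ell}$, it returns a candidate with $\|r\|\le\epsilon/2$ and, if $E>K$, makes
$\cO\big(\epsilon^{-\kappa}\ell\log^2\frac{2E}{K+1}\big)$
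stochastic evaluations.
\end{lemma}
\begin{proof}
By Hoeffding's inequality, with probability at least $1-e^{-\ell}$ at least half of the list is accurate after line 1. Fix such a list. The case $I\le K$ is clear, so let $I>K$.

For a candidate, let $\tilde r$ be the mean of the clipped estimate. Since $\sigma\theta=\epsilon/10$ and $\tau/2-\sigma>\epsilon$, Lemma \ref{lem:clip}(i) shows that
\[
\|r\|\le\epsilon/10\ \Rightarrow\ \|\tilde r\|\le\epsilon/5,\qquad
\|\tilde r\|\le2\epsilon/5\ \Rightarrow\ \|r\|\le\epsilon/2 .
\]
Say that a test \emph{errs} if its average is more than $\epsilon/(10L)$ away from $\tilde r$. The thresholds then give three facts.
\begin{enumerate}
\item An accurate candidate none of whose tests err passes all levels.
\item If a candidate is rejected at level $j\ge2$, its test at level $j-1$ or $j$ errs.
\item If a candidate with $\|r\|>\epsilon/2$ passes level $L$, that test errs.
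\end{enumerate}

Imagine that all $IL$ tests are drawn in advance. By Lemma \ref{lem:clip}(ii) with $u=1/L$, a test at level $j$ errs with probability at most $2e^{-2\omega_j}\le e^{-\omega_j}$. Let $X$ be the sum of the weights $\omega_j$ of all tests that err. Since $\omega_j\ge2^{j+1}$,
\[
\EE e^{X/2}\le\prod_{j=1}^L(1+e^{-\omega_j/2})^I\le e^I .
\]
Thus $X<W$ with probability at least $1-e^{-\ell}$. Assume this.

As $(I/2)\omega_1=W$, some accurate candidate has no erring test, so by fact 1 the algorithm returns a candidate. Suppose that it has $\|r\|>\epsilon/2$. Then it was returned in line 8, so $K+1$ candidates with $\|r\|>\epsilon/2$ passed level $L$. Fact 3 gives $X\ge(K+1)\omega_L\ge W$, a contradiction.

It remains to add up the weights of the tests performed. A candidate whose last level is $j$ accounts for at most $2\omega_j$. Those rejected at level 1 account for at most $I\omega_1=2W$ in total. By facts 2 and 3, the other discarded candidates account for at most $4X$. The returned one accounts for at most $2\omega_L\le8W$. The total is at most $14W=\cO(\ell)$, and each unit of weight costs $\cO(L^2\epsilon^{-\kappa})$ evaluations.
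\end{proof}

To state the result for both problem classes at once, define
\begin{equation}\label{eq:EB}
\begin{array}{lll}
\cE=\epsilon^{-2},&\cB=\epsilon^{-1}&\text{under Assumptions \ref{a:smooth}--\ref{a:mom}},\\[2pt]
\cE=\max\{\epsilon^{-1},K+1\},\quad&\cB=\epsilon^{-2}/\cE\quad&\text{under Assumptions \ref{a:smooth}--\ref{a:mss}},
\end{array}
\end{equation}
and
\[
\mathcal N(\epsilon,\delta,K)=\cB^{\kappa}\Big(\cE+\log\frac1\delta\,\log^2\frac{2\cE}{K+1}\Big).
\]

\begin{theorem}\label{thm:upper}(Upper Bound)
If $K+1\le\epsilon^{-2}$, then $N^\star(\epsilon,\delta,K)=\cO(\mathcal N(\epsilon,\delta,K))$. If $K\ge2T$, where $T=\Theta(\epsilon^{-2})$, then $N^\star(\epsilon,\delta,K)=0$.
\end{theorem}
\begin{proof}
By Lemmas \ref{lem:most}, \ref{lem:errors} and \ref{lem:select}, Algorithm \ref{alg:main} followed by Algorithm \ref{alg:select} achieves \eqref{eq:kkt} within the stated counts with probability at least $1-5e^{-\ell}=1-\delta$. We only need to choose the mode.

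Let $K+1\le\epsilon^{-2}$. Without Assumption \ref{a:mss}, use mode (a). With it, and if $K<2/a$, use mode (b). In both cases $E=\Theta(\cE)$ and $1/a=\Theta(\cB)$, and Algorithm \ref{alg:select} receives the whole budget $K$.

With Assumption \ref{a:mss} and $K\ge2/a$, use mode (c), taking for $E$ the largest power of two not exceeding $K/2$. Then $1/a\le E\le T$, $E=\Theta(\cE)$ and $q=\Theta(\cB)$. Algorithm \ref{alg:select} receives the budget $E$ and draws no samples.

Finally, if $K\ge2T$, use mode (c) with $q=1$ and give Algorithm \ref{alg:select} the budget $T$.
\end{proof}

The next statement replaces Theorem 5.13 of \cite{LO} and its corollary.

\begin{corollary}\label{cor:LO}(Logarithmically Many Full Evaluations)
Let $p=2$. With probability at least $1-\delta$, one can achieve \eqref{eq:kkt} using $\cO(\log(1/\delta))$ full evaluations and
\begin{enumerate}
\item[(i)] $\cO(\epsilon^{-4})$ stochastic evaluations under Assumptions \ref{a:smooth}--\ref{a:mom}, even with no hypothesis on $c(x,\xi)$;
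\item[(ii)] $\cO(\epsilon^{-3})$ stochastic evaluations under Assumptions \ref{a:smooth}--\ref{a:mss}.
\end{enumerate}
\end{corollary}
\begin{proof}
If $\ell+2>\epsilon^{-2}$, use $2T=\cO(\ell)$ full evaluations and no samples. So assume $\ell+2\le\epsilon^{-2}$. For (ii), take $K=\lceil\ell\rceil$ in Theorem \ref{thm:upper}. Then $\ell\log^2(2\cE/(K+1))=\cO(\cE)$ and $\cB^2\cE\le\epsilon^{-3}$.

For (i), run mode (a) with a different reset of $w$. Let $G$ be the least power of two with $G\ge\min\{\ell,1/a\}$. If $G=1/a$, take every reset of $w$ from a full evaluation. Otherwise $G\ge\ell$. Split the steps into $G$ equal segments, and evaluate $c$ exactly at the start of each. After step $t$, add to this value
\[
\Avg\big(J(x_t+\zeta d_t,\xi)d_t;\,2Ma,\,G/(2T),\,8T/G\big),
\]
where each copy uses its own $\zeta$, uniform on $[0,1]$. Reset $w$ to the running sum.

The sampled vector has mean $c(x_{t+1})-c(x_t)$ and variance at most $(2Ma)^2$. Each segment has $l\theta^2=2\ge1+\ell/G$. By Lemma \ref{lem:clip}, the running sum is within $Ma(1+Y_j)$ of $c$ throughout segment $j$, and therefore $\sum_ke_k^c\le15M$ with probability at least $1-e^{-\ell}$. So \eqref{eq:event} follows as in Lemma \ref{lem:errors}. The number of samples is at most $8T^2+\cO(a^{-2}(T+\ell))=\cO(\epsilon^{-4})$. Finish with Algorithm \ref{alg:select} and budget $\lceil8\ell\rceil$, which stops in line 2.
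\end{proof}

\begin{corollary}\label{cor:finite}(Finite Sums)
Let Assumptions \ref{a:smooth}--\ref{a:mss} hold with $p=2$. Suppose $f$ and $c$ are averages of $S\le\epsilon^{-2}$ components, $\xi$ is a uniform index, and a full evaluation costs $S$ component evaluations. Then \eqref{eq:kkt} is achieved with probability at least $1-\delta$ using
\[
\cO\big(\sqrt S\,\epsilon^{-2}+S^{2/3}\epsilon^{-4/3}\log^{1/3}(1/\delta)\big)\quad\text{component evaluations.}
\]
\end{corollary}
\begin{proof}
Mode (c) with exact selection costs $2ES+\cO(T^2/E+T^2\ell/E^2)$, and only $2ES$ if $E=T$. Let $E$ be the least power of two that is at least $\max\{T/\sqrt S,(T^2\ell/S)^{1/3}\}$, capped at $T$. This is allowed because $T/\sqrt S\ge1/a$. Substitution gives the bound.
\end{proof}

\subsection{Lower Bound and Overall Complexity}
The hard instances have $c\equiv0$, so the lower bound also applies to deterministic constraints. They are chains of $H$ links in hidden directions. The slope of each link is an unknown parameter that samples reveal only through rare events.

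Fix a nondecreasing $C^2$ function $\psi$ equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$, and let $\varphi(t)=2+\arctan t$. For $z,b\in\R^H$, with $z_0=1$, define
\begin{align*}
F(z)&=\sum_{i=1}^H\Big(\int_0^{-z_i}\psi(t)\,dt-\psi(z_{i-1})\varphi(z_i)\Big),\\
h_i(z)&=\psi(z_{i-1})\varphi(z_i)\Big(1-16\sum_{j\ge i}(z_j-\tfrac14)_+^2\Big)_+^2,\qquad
F_b=F+\sum_{i=1}^H(1-b_i)h_i .
\end{align*}
The \emph{active link} at $z$ is $i(z)=1+\max\{0\le j<H:z_j>\frac12\}$. If $i\ne i(z)$, then $h_i(z)=0$. Since $h_i$ is nonnegative and $C^1$, also $\nabla h_i(z)=0$. Thus the value and gradient of $F_b$ at $z$ depend on $b$ only through $b_{i(z)}$.

Let $n=Hd$. Let $U$ be an $H\times n$ matrix whose $j$th row has entries $\pm d^{-1/2}$ in the $j$th group of $d$ coordinates and zeros elsewhere. Put $\lambda=20H\epsilon$, $z=\lambda Ux$ and $R=1+4\sup\|\nabla F\|$. Given $B\ge2$ and $\gamma\in(0,1]^H$, put $\alpha=B^{-\kappa}$, and let $\xi$ consist of independent bits $\xi_i$ with means $\alpha\gamma_i$. The instance is
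\[
f(x)=\frac{F_\gamma(z)}{4H},\qquad f(x,\xi)=\frac{F_{\xi/\alpha}(z)}{4H},\qquad x_1=0,
\]
with $g$ the indicator of $\{\|\lambda x\|\le R\}$. The stochastic gradient is the gradient of $f(\cdot,\xi)$.

\begin{lemma}\label{lem:instance}
There is an absolute constant $C_0$ such that Assumptions \ref{a:smooth}--\ref{a:mom} hold if $C_0H\epsilon^2\le1$ and $C_0B\epsilon\le1$, and Assumption \ref{a:mss} holds if also $C_0HB\epsilon^2\le1$. Moreover, \eqref{eq:kkt} fails at every point with $z_H<1$ and $\gamma_{i(z)}=1$.
\end{lemma}
\begin{proof}
We have $F_\gamma(0)\le0$ and $F_\gamma\ge F\ge-4H$, so the initial gap is at most $1$. The partial derivatives of $F$ are bounded by an absolute constant, and so are the entries of its tridiagonal Hessian. The last factor of $h_i$ has gradient $-64(1-16\|v\|^2)_+v$, where $v_j=(z_j-\frac14)_+$ for $j\ge i$ and $v_j=0$ otherwise. Hence each $\nabla h_i$ is bounded and Lipschitz, with absolute constants.

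At any two points, at most two of the $\nabla h_i$ are nonzero. Also $\nabla f(x)=5\epsilon U^T\nabla F_\gamma(z)$ and $\EE|\xi_i/\alpha|^p\le\alpha^{1-p}=B^p$. Up to absolute factors, it follows that $\nabla f$ has norm at most $\epsilon\sqrt H$ and Lipschitz constant at most $H\epsilon^2$, and that the constants in Assumptions \ref{a:mom} and \ref{a:mss} are at most $B\epsilon$ and $HB\epsilon^2$. Unbiasedness holds because $F_b$ is affine in $b$. Assumption \ref{a:reg} is trivial.

For the last claim, $\nabla F_\gamma(z)=\nabla F(z)$. Let $j$ be the first index with $z_j<1$. Then $\partial_jF(z)\le-\psi(-z_j)-\varphi'(z_j)\le-\frac12$. Elements of $\partial g(x)$ have the form $5\epsilon t\lambda x$ with $t\ge0$, where we may take $t=0$ unless $\|\lambda x\|=R$. If $t\le\frac14$, the inner product of $U^T\nabla F(z)+t\lambda x$ with the $j$th row of $U$ is at most $-\frac14$. If $t>\frac14$, this vector has norm at least $R/4-\|\nabla F(z)\|\ge\frac14$. So the left side of \eqref{eq:kkt} is at least $5\epsilon/4$.
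\end{proof}

Fix an algorithm that makes at most $N$ stochastic and $K$ full evaluations. We may assume that its output lies in $\dom g$. Each answer involves one coefficient $b_i$, that of the active link. It equals $\xi_i/\alpha$ in a stochastic evaluation and $\gamma_i$ in a full one. We may therefore draw each bit when it is first needed, and at most $N$ bits are drawn.

By an \emph{experiment} we mean a run in which the signs of $U$ are independent and uniform, full evaluations are answered with $b_i=1$, and each new bit is a fresh coin whose bias depends only on how many bits its link has already received.

\begin{lemma}\label{lem:hide}
Let $d$ be large enough in terms of $H$, $N$ and $K$. In every experiment the following holds with probability at least $3/4$: if fewer than $H-K$ links receive a bit equal to $1$, then the output has $z_H<1$.
\end{lemma}
\begin{proof}
Keep a counter $k$, initially $0$. Increase it by one whenever an evaluation has active link $k+1$ and $b_{k+1}\ne0$. Under the hypothesis of the implication, $k<H$ at the end. Call a point \emph{blind} if $|z_j|<\frac14$ for all $j>k$. It suffices to show that, with probability at least $3/4$, every query and the output are blind.

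Let $k<H$. At a blind point, the active link is at most $k+1$ and is determined by $z_1,\dots,z_k$. Near such a point,
\[
F_b=\Big[F+h_{k+1}+\sum_{i\le k}(1-b_i)h_i\Big]-b_{k+1}\psi(z_k)\varphi(z_{k+1}),
\]
and the bracket depends only on $z_1,\dots,z_k$. The last term and its gradient vanish at the point unless the counter increases. So the answer is unchanged if the rows of $U$ beyond the updated counter are replaced by zero.

Consider an auxiliary run that always computes the active link with the rows beyond the current counter set to zero, and the answer with the rows beyond the updated counter set to zero. It agrees with the experiment up to the first point that is not blind. In the auxiliary run, given the past, the rows beyond the counter are still independent and uniform. By Hoeffding's inequality, some point fails to be blind with probability at most $2H(N+K+1)e^{-d/(32R^2)}$. This is at most $1/4$ for large $d$.
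\end{proof}

The next lemma produces the squared logarithm. We let every link look flat at first, and steeper the longer it is examined. Because the drift is slow, these observations are not too unlikely under some fixed instance.

\begin{lemma}\label{lem:lower}
Let $L\ge1$ be an integer with $2^L(K+1)\le H$. If the algorithm fails with probability at most $\delta$ for all $d$, $U$ and $\gamma$, then
\[
\text{(i)}\quad \alpha N\ge H/4,\qquad\qquad
\text{(ii)}\quad L^2\ln(1/\delta)\le384\,\alpha N+L^2(2H\ln L+3).
\]
\end{lemma}
\begin{proof}
Take $d$ as in Lemma \ref{lem:hide}, and note that $K<H/2$.

(i) The run with $\gamma=(1,\dots,1)$ and random $U$ is an experiment. If $\alpha N<H/4$, then with probability at least $1/2$ fewer than $H/2$ bits equal $1$. By Lemmas \ref{lem:hide} and \ref{lem:instance}, the algorithm fails with probability at least $1/4>\delta$.

(ii) Put $n_0=2N/H$. For an integer $l\ge0$, let $j(l)$ be the least $j\in\{0,\dots,L-1\}$ with $l\le2^jn_0$, and let $j(l)=L$ if there is none. Let $Q$ be the experiment in which the $l$th bit of each link has mean $\alpha(j(l)/L)^2$. We call $j(l)$ the level of that bit. A link needs more than $n_0$ bits to receive a $1$, so fewer than $H/2$ links receive one. By Lemma \ref{lem:hide}, the output has $z_H<1$ with $Q$-probability at least $3/4$.

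\emph{Assigning an instance to each run.} Mark the links that are active in a full evaluation or at the output. There are at most $K+1$ of them. Put $j_i=L$ for marked links. For the others put $j_i=\max\{1,j(n_i)\}$, where $n_i$ is the number of bits that link $i$ received. Let $\hat\gamma_i=(j_i/L)^2$. Then $\hat\gamma$ lies in the set $\Gamma=\{(j/L)^2:1\le j\le L\}^H$, which has $L^H$ elements.

For $\gamma\in\Gamma$, let $\Lambda_\gamma$ be the product, over the bits drawn in the run, of the bit's probability under $Q$ divided by its probability under the Bernoulli law with mean $\alpha\gamma_i$, where $i$ is its link. Let $X_\gamma$ be the sum of the corresponding $\chi^2$-divergences. For means $\alpha s$ and $\alpha t$, with $0\le s\le t\le1$ and $t>0$, this divergence is
\[
\frac{\alpha(t-s)^2}{t(1-\alpha t)}\le8\alpha\big(\sqrt t-\sqrt s\big)^2 .
\]
The bits of link $i$ have level at most $j_i$, and at most $2^jn_0$ of them have a given level $j<L$. Since $\sum_{k\ge1}k^22^{-k}=6$, link $i$ contributes to $X_{\hat\gamma}$ at most
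\[
\frac{8\alpha}{L^2}\sum_{j<j_i}2^jn_0(j_i-j)^2\le\frac{48\alpha}{L^2}\,2^{j_i}n_0 .
\]
For an unmarked link, $2^{j_i}n_0\le2n_i+2n_0$. Therefore
\begin{equation}\label{eq:chi}
X_{\hat\gamma}\le\frac{48\alpha}{L^2}\big(2N+2Hn_0+(K+1)2^Ln_0\big)\le\frac{384\,\alpha N}{L^2}.
\end{equation}

\emph{Changing the measure.} Fix $\gamma\in\Gamma$. Under $Q$, each factor of $\Lambda_\gamma$ has conditional mean one plus its divergence, so $\EE_Q[\Lambda_\gamma e^{-X_\gamma}]\le1$. By Markov's inequality and a union bound, with $Q$-probability at least $1/2$ we have $\Lambda_\gamma\le2L^He^{X_\gamma}$ for all $\gamma\in\Gamma$. With probability at least $1/4$, the output also has $z_H<1$. Hence, for some fixed $\gamma$, the event $\mathcal A$ that both properties hold and $\hat\gamma=\gamma$ satisfies $Q(\mathcal A)\ge1/(4L^H)$.

An outcome consists of $U$, the random choices of the algorithm, and the string of bits. Every outcome in $\mathcal A$ produces the same run on the true instance $\gamma$, because $\gamma_i=1$ on all links seen by full evaluations. That run fails by Lemma \ref{lem:instance}, since the link active at the output is marked. Given $U$ and the algorithm's choices, the probability of the string on instance $\gamma$ is its $Q$-probability divided by $\Lambda_\gamma$. Averaging and using \eqref{eq:chi}, we get
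\[
\delta\ge\EE_Q\big[\mathbf 1_{\mathcal A}/\Lambda_\gamma\big]\ge\frac1{8L^{2H}}\exp\big(-384\,\alpha N/L^2\big).
\]
Taking logarithms proves (ii).
\end{proof}

\begin{theorem}\label{thm:main}(Overall Complexity)
There is an absolute constant $\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, $\delta\le1/8$ and $1\le K+1\le\epsilon_0\epsilon^{-2}$. Then for both problem classes, with $\cE$ and $\cB$ as in \eqref{eq:EB},
\[
N^\star(\epsilon,\delta,K)=\Theta\Big(\cB^{\,p/(p-1)}\Big(\cE+\log\frac1\delta\,\log^2\frac{2\cE}{K+1}\Big)\Big).
\]
\end{theorem}
\begin{proof}
The upper bound is Theorem \ref{thm:upper}. For the lower bound without Assumption \ref{a:mss}, take $\bar H=\lfloor1/(C_0\epsilon^2)\rfloor$ and $B=1/(C_0\epsilon)$. With Assumption \ref{a:mss}, take $\bar H=2\lceil\cE\rceil$ and $B=1/(C_0\bar H\epsilon^2)$. For small $\epsilon_0$ we have $B\ge2$ and $\bar H\ge2(K+1)$, and by Lemma \ref{lem:instance} the instances with $H\le\bar H$ belong to the class. Also $\bar H=\Theta(\cE)$ and $B=\Theta(\cB)$.

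Lemma \ref{lem:lower}(i) with $H=\bar H$ gives $\bar H\le4\alpha N$. Next put
\[
L=\Big\lceil\frac12\log_2\frac{\bar H}{K+1}\Big\rceil,\qquad H=2^L(K+1)\le\bar H .
\]
Then $L^2(2H\ln L+3)\le5L^32^L(K+1)=\cO(4^L(K+1))=\cO(\bar H)$. Lemma \ref{lem:lower}(ii) thus gives $L^2\ln(1/\delta)=\cO(\alpha N)$. Together,
\[
N=\Omega\big(B^\kappa(\bar H+L^2\ln(1/\delta))\big).
\]
Since $L=\Theta(\log(2\cE/(K+1)))$, the proof is complete.
\end{proof}

\section{Conclusion}
We have determined the high-probability complexity of \eqref{eq:prob} in the two-oracle model of \cite{LO}, jointly in the accuracy, the confidence and the number of full evaluations. Stochastic constraints affect only the constants. Producing a list of mostly accurate points has an additive cost in $\log(1/\delta)$. Naming one of them multiplies that cost by a squared logarithm, which full evaluations gradually remove.

We have not optimized the dependence on $M$ and $\nu$, and we report no experiments. It remains open whether the same bounds can be attained by a single-loop method that takes one proximal step at a time and needs no problem constants.

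\end{document}
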